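\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\mi}{\mathrm{i}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ER}{\mathcal{G}(n,p)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf A Sharp Threshold for Multistability of the Finite\\ Kuramoto Model on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical Kuramoto oscillators on an Erd\H{o}s--R\'enyi graph $\ER$ have a single stable state as soon as $p$ passes the connectivity threshold $\log n/n$. We determine the corresponding threshold for arbitrary natural frequencies, which are allowed to depend on the graph. In the range $np\gg\log n$ it is sharp and equals $\sqrt{\gamma_*}\,n^{-1/4}$, where $\gamma_*$ is given by a Gaussian variational problem. Above it, with high probability, no frequency vector and no coupling strength admit two stable frequency-synchronized solutions. Below it, an open set of frequency vectors does. Away from transition windows, we also find the exact worst-case coupling that rules out multistability. For polynomial degrees it is an explicit step function of the degree exponent, measured in units of $\|\omega\|_\infty/p$. In the same units it diverges for subpolynomial degrees. The proofs rest on a deterministic uniqueness criterion that requires neither phase cohesiveness nor small frequencies.
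\end{abstract}

\section{Introduction}\label{s:intro}

A network of oscillators that locks to a common frequency may be able to do so in more than one way. In a power grid, for instance, the same injections can support different stable flows \cite{DCJ16,MTW17}. The standard setting for this phenomenon is the Kuramoto model \cite{Kura75},
\begin{equation}\label{model}
\dot\theta_i=\omega_i-\frac Kn\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j),\qquad 1\le i\le n.
\end{equation}
Here $A=(a_{ij})$ is the adjacency matrix of a simple graph, $K>0$ is the coupling strength, and $\omega_i$ are the natural frequencies.

On the complete graph there is at most one stable locked state, whatever $\omega$ and $K$ are \cite{AR04,MS05}. A random graph of large degree is usually regarded as a diluted complete graph. This leads to our question:
\begin{equation}\label{question}
\textit{When does a random network have at most one stable synchronized solution?}
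\end{equation}

\subsection{Related works and our contribution}

Classical conditions on the coupling give existence and uniqueness within a phase-cohesive region \cite{DB11,JMB04}. When the phase differences across edges are less than $\pi/2$, different locked states are distinguished by winding numbers \cite{DCJ16,JHSB22,MTW17}. Ling \cite{Ling20} obtained uniqueness on the whole torus. If every degree is at least $\mu(n-1)$ and
\[
\|\omega\|_\infty<K\big(\sqrt{\mu-3/4}+\mu-1\big),
\]
then \eqref{model} has exactly one stable equilibrium. This condition requires $\mu>0.79$. The same paper simulated $\ER$ and suggested that randomness should allow a finer bound on the coupling. That suggestion is our starting point.

Much more is known for $\omega=0$. The critical minimum degree has recently been determined \cite{OK26}. Following \cite{LXB19,KST22}, Abdalla et al.\ \cite{ABK22} proved that $\ER$ is globally synchronizing for $p\ge(1+\varepsilon)\log n/n$, and Jain, Mizgerd and Sawhney \cite{JMS25} proved the hitting time version. For non-identical oscillators on random graphs, graphon methods describe the onset of coherence \cite{CM19}. They also give locked states close to a mean-field profile when the frequencies are sampled from a distribution \cite{BH25}. These methods do not exclude further stable states.

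We answer \eqref{question} uniformly over the frequencies, assuming $np\gg\log n$. Uniqueness for all $\omega$ and $K$ has a sharp threshold of order $n^{-1/4}$ (Theorem~\ref{thm:threshold}). So the uniqueness property of the complete graph survives polynomial dilution, but it is lost long before connectivity, and even before the diameter exceeds two. Below the threshold, and outside transition windows, we compute the coupling needed to restore uniqueness (Theorem~\ref{thm:coupling}). We also give a deterministic version under a spectral hypothesis (Theorem~\ref{thm:spectral}).

Three ingredients come from earlier work. The rank-two structure of the all-to-all Jacobian is used in \cite{MS05,BDP12}. Bounding the order parameter through the second-order condition follows \cite{LXB19,Ling20}. Shrinking exceptional sets by repeated use of expansion is in the spirit of \cite{KST22,ABK22}. The main new steps are a direct comparison of two stable equilibria (Proposition~\ref{prop:unique}) and a mechanism for bistability at a vertex whose neighbors cancel each other (Lemma~\ref{lem:bistable}).

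\subsection{Organization}
Section~\ref{s:theorem} contains the definitions and the main theorems. All proofs are in Section~\ref{s:proofs}.

\subsection{Notation}
Throughout, $d=np$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\bone$ for the all-one vector, and $M[x]=x^\top Mx$. Products, quotients and functions of vectors are taken entrywise, and a sum without an index runs over all vertices. The neighborhood of $v$ is $N(v)$. Asymptotic notation refers to a sequence of graphs and is uniform over vertices. We write $a\lesssim b$ for $a=O(b)$ and $a\ll b$ for $a=o(b)$. ``With high probability'' (whp) means with probability tending to one.

\section{Preliminaries and main theorems}\label{s:theorem}

We work in the rotating frame, so that $\sum\omega_i=0$ and frequency-synchronized solutions are equilibria of \eqref{model}. Phases are taken modulo $2\pi$, and configurations that differ by a common rotation are identified. The Jacobian is $-\frac Kn J(\theta)$, where
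\[
J(\theta)[x]=\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)(x_i-x_j)^2 .
\]

\begin{definition}[Stability]
An equilibrium $\theta$ is semistable if $J(\theta)\succeq0$. It is stable if, in addition, $\ker J(\theta)$ is spanned by $\bone$.
\end{definition}

\begin{definition}[Monostable and multistable networks]
A network is monostable if \eqref{model} has at most one semistable equilibrium for every $\omega$ and $K$. It is multistable if there are at least two stable equilibria for a nonempty open set of vectors $\omega/K\in\bone^\perp$.
\end{definition}

Let $G$ be a standard Gaussian variable. Let $\mathcal F$ be the set of odd continuous functions $f$ on $\mathbb R$ with $\sup|f|<\pi/2$ and $\EE[G\sin f(G)]>0$. Define
\begin{equation}\label{def:gamma}
\Gamma(f)=\EE[G\sin f(G)]\left(1-\frac{\EE[\sin^2 f(G)/\cos f(G)]}{\EE\cos f(G)}\right),\qquad \gamma_*=\sup_{f\in\mathcal F}\Gamma(f).
\end{equation}

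\begin{theorem}\label{thm:threshold}
Suppose $np\gg\log n$.
\begin{enumerate}[(a)]
\item If $\liminf\sqrt n\,p^2>\gamma_*$, then $\ER$ is monostable whp.
\item If $\limsup\sqrt n\,p^2<\gamma_*$, then $\ER$ is multistable whp.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $0.268<\gamma_*<0.337$. Indeed, let $s^2=\EE\sin^2f(G)$. If $\Gamma(f)>0$, the Cauchy--Schwarz and Jensen inequalities give $\Gamma(f)\le s(1-2s^2)/(1-s^2)$. This has maximum $0.3367\ldots$, at $s^2=(5-\sqrt{17})/4$. Approximating a multiple of the sign function achieves $\sqrt{2/\pi}$ times this value.
\end{remark}

Below the threshold, uniqueness depends on the coupling. Define
\[
\kappa_c=\inf\Big\{\frac{\|\omega\|_\infty}{Kp}:\ \eqref{model}\text{ has at least two stable equilibria}\Big\}.
\]
Thus $K>\|\omega\|_\infty/(\kappa_c\,p)$ excludes a second stable equilibrium, and $\kappa_c$ is the largest constant with this property. For $0\le\kappa\le1/\sqrt2$ and $L\ge1$, put
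\[
R(\kappa)=\Big(\tfrac12+\sqrt{\max\{\tfrac14-\kappa^2,0\}}\Big)^{1/2},\qquad
\Psi_L(\kappa)=\arcsin\frac{\kappa}{R(\kappa)}+(L-1)\arcsin\kappa .
\]
The function $\Psi_L$ is continuous and strictly increasing. Let $\kappa_L$ be the solution of $\Psi_L(\kappa)=\pi/2$. Then
\[
\kappa_1=\frac1{\sqrt2},\qquad\kappa_2=\frac1{\sqrt3},\qquad\kappa_3\approx0.466,\qquad \kappa_L\sim\frac{\pi}{2L}\quad(L\to\infty).
\]

\begin{theorem}\label{thm:coupling}
The following limits hold in probability for $\ER$.
\begin{enumerate}[(a)]
\item If $n^{1/2}\ll d\ll n^{3/4}$, then $\kappa_c\to\kappa_1$.
\item If $n^{1/(L+1)}\ll d\ll n^{1/L}$ for a fixed $L\ge2$, then $\kappa_c\to\kappa_L$.
\item If $\log n\ll d=n^{o(1)}$, then $\kappa_c\to0$. If moreover $\log d\gg\log\log n$, then $\kappa_c\log n/\log d\to\pi/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:spectral}
There is an absolute constant $c_0>0$ with the following property. Let $0<p\le1$. Every graph with all degrees in $[np/2,2np]$ and
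\[
\|A-p\bone\bone^\top\|\le c_0\,np^{5/2}
\]
is monostable.
\end{theorem}

We add three comments on these results.

\begin{enumerate}[(i)]
\item \emph{The exponent $1/4$.} Place half of the neighbors of a vertex $v$ at $\pi/2$ and half at $-\pi/2$. Their pulls on $v$ cancel, and $v$ can settle near $0$ or near $\pi$ by bending them slightly toward itself. The two halves repel each other with strength $np^2$. The remaining oscillators can exploit the fluctuations of the graph to hold them in place with strength $\sqrt n$. The threshold is where these two strengths balance. It also shows that the exponent $5/2$ in Theorem~\ref{thm:spectral} cannot be lowered.

\item \emph{Comparison with earlier results.} On $\ER$, the uniqueness statement of \cite{Ling20} needs $p>0.79$ and $\|\omega\|_\infty<K/2$. Theorem~\ref{thm:threshold}(a) needs no bound on $\omega$ and reaches the optimal density. In the other direction, Theorem~\ref{thm:coupling}(c) shows that the global synchronization proved in \cite{ABK22} is fragile when $\log n\ll d=n^{o(1)}$. Frequencies of size $o(Kp)$ can create a second stable state.

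\item \emph{Scope.} The theorems bound the number of stable equilibria. They do not assert that an equilibrium exists for a given $\omega$, or that it attracts almost every trajectory. The frequencies that produce multistability are chosen after the graph.
\end{enumerate}

\section{Proofs}\label{s:proofs}

We rescale time so that $K=n$. Equilibria then satisfy $\omega_i=\sum_ja_{ij}\sin(\theta_i-\theta_j)$, and $\|\omega\|_\infty/(Kp)=\|\omega\|_\infty/d$. Write
\[
A=p\bone\bone^\top+W,\qquad \|W\|\le\lambda,\qquad\lambda>0.
\]
If $d\gg\log n$, then $\|A-\EE A\|=O(\sqrt d)$ whp for $\ER$ \cite[Theorem 5.2]{LR15}. Together with Chernoff's inequality, this shows that whp we may take
\begin{equation}\label{eq:typical}
\lambda=C\sqrt d,\qquad \max_i|\deg i-d|\le C\sqrt{d\log n}
\end{equation}
for an absolute constant $C$.

\subsection{Characterization of stable equilibria}

For a configuration $\theta$, set
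\[
z=e^{\mi\theta},\qquad h=Az,\qquad D_i=\sum_ja_{ij}\cos(\theta_i-\theta_j).
\]
We call $h_i$ the local field at $i$. At an equilibrium,
\begin{equation}\label{eq:field}
h=(D-\mi\omega)z.
\end{equation}
For every configuration, $J(\theta)[x]=\sum Dx^2-(zx)^*A(zx)$. Hence
\begin{equation}\label{eq:form}
\Big|J(\theta)[x]-\sum Dx^2+p\Big(\sum x\cos\theta\Big)^2+p\Big(\sum x\sin\theta\Big)^2\Big|\le\lambda\|x\|^2 .
\end{equation}
We rotate each equilibrium so that its order parameter $r=n^{-1}\sum z$ is real and nonnegative. Then $h=dr\bone+\xi$, where $\xi=Wz$ and $\|\xi\|\le\lambda\sqrt n$.

\begin{lemma}\label{lem:basic}
A semistable equilibrium satisfies $D\ge0$ and
\begin{equation}\label{eq:basic}
p\sum\frac{\sin^2\theta}{D+\lambda}\le1,\qquad p\sum\frac1{D+\lambda}\le2,\qquad r^2\ge\frac12-\frac{2\lambda}d .
\end{equation}
Moreover, for every vertex $v$,
\begin{equation}\label{eq:nbr}
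\sum_{j\in N(v)}D_j=dr\re h_v+\sum_{j\in N(v)}\re(\bar z_j\xi_j),\qquad \sum_{j\in N(v)}|\xi_j|\le\lambda\sqrt{n\deg v}.
\end{equation}
\end{lemma}

\begin{proof}
The $D_i$ are the diagonal entries of $J(\theta)$, so they are nonnegative. Taking $x=\sin\theta/(D+\lambda)$ in \eqref{eq:form} gives the first inequality. The same holds with $\cos\theta$ in place of $\sin\theta$, and adding the two gives the second. By Cauchy--Schwarz,
\[
\frac{pn^2}2\le\sum(D+\lambda)=z^*Az+\lambda n\le n(dr^2+2\lambda),
\]
which is the third. For \eqref{eq:nbr}, sum $D_j=dr\cos\theta_j+\re(\bar z_j\xi_j)$ over $N(v)$ and use Cauchy--Schwarz.
\end{proof}

\subsection{Uniqueness when the local fields do not vanish}

\begin{proposition}\label{prop:unique}
Consider a sequence of graphs with degrees at most $2d$. On each graph let $\theta,\theta'$ be semistable equilibria for the same $\omega$, with $|h_i|,|h_i'|\ge\eta$ for all $i$. Suppose that, for a constant $0<c_1\le1/2$, either
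\begin{enumerate}[(I)]
\item $\eta=c_1d$ and $\lambda=o(d)$; or
\item $\eta=c_1dp$, $\lambda=o(dp)$ and $\lambda=O(dp^{3/2})$.
\end{enumerate}
Then $\theta=\theta'$ for all but finitely many members of the sequence.
\end{proposition}

The difficulty is that both Jacobians may be almost singular. We first show that the difference of the two equilibria cannot concentrate on a small set of vertices. We then show that a spread-out difference is an unstable direction for the equilibrium with the smaller order parameter.

\begin{proof}
\textbf{Step 1: midpoint coordinates.}
Assume $r\le r'$. By \eqref{eq:basic} we may assume $r\ge0.7$. Choose real representatives with $\theta=m+\delta$, $\theta'=m-\delta$ and $|\delta_i|\le\pi/2$. Put
\begin{gather*}
y=e^{\mi m},\qquad s=\sin\delta,\qquad c=\cos\delta\ge0,\\
\ell=\frac{D+D'}2,\qquad k=\frac{D'-D}2,\qquad \bar r=\frac{r+r'}2,\qquad\rho=\frac{r'-r}2 .
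\end{gather*}
Note that $|k|\le\ell$ and $0\le1-c\le s^2$. We must show that $s=0$. Since $z+z'=2yc$ and $z-z'=2\mi ys$, equation \eqref{eq:field} gives
\begin{equation}\label{eq:mid}
\bar yA(yc)=\ell c-\mi P,\qquad \bar yA(ys)=\ell s+\mi Q,
\end{equation}
where $P=\omega c+ks$ and $Q=kc-\omega s$. In particular $k=sP+cQ$. We also have $\sum yc=n\bar r$ and $\sum ys=\mi n\rho$. Therefore
\begin{equation}\label{eq:mf}
\begin{aligned}
\ell c&=d\bar r\cos m+\re\zeta, &\qquad P&=d\bar r\sin m-\im\zeta,\\
\ell s&=d\rho\sin m+\re\zeta', & Q&=d\rho\cos m+\im\zeta',
\end{aligned}
\end{equation}
where $\zeta=\bar yW(yc)$ and $\zeta'=\bar yW(ys)$. These errors satisfy $\|\zeta\|\le\lambda\sqrt n$ and $\|\zeta'\|\le\lambda\|s\|$.

Define
\[
w=\ell+\lambda,\qquad b=\ell+|\omega|,\qquad X=\{i:b_i<c_1d\}.
\]
By \eqref{eq:field}, $\eta\le(|h|+|h'|)/2\le b\le4d$. Since $\lambda=o(\eta)$, we may assume $w\le2b$. We claim that
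\begin{equation}\label{eq:facts}
p\sum\frac1w\le2,\qquad |X|=o(\lambda),\qquad Aw\lesssim d\,b .
\end{equation}
The first bound follows from \eqref{eq:basic} and convexity. In case (I), $X$ is empty and the last bound is immediate. In case (II), each $i\in X$ has $|\xi_i|\ge d/5$ or $|\xi_i'|\ge d/5$, so $|X|\le50\lambda^2/(dp)=o(\lambda)$. The last bound then follows from \eqref{eq:nbr}, because $\lambda\sqrt{dn}\lesssim d^2p\lesssim d\eta$.

\medskip
\textbf{Step 2: the difference is spread out.}
We show that
\begin{equation}\label{eq:deloc}
\sum bs^4\lesssim p\|s\|^4 .
\end{equation}
Let $J_\pm=(J(\theta')\pm J(\theta))/2$, and let $S$ be the real symmetric matrix with
\[
S[x]=\sum\ell x^2-(yx)^*A(yx).
\]
Both $J_+[x]$ and $S[x]$ are at most $\sum wx^2$. By \eqref{eq:mid}, $Ss=0$. Since $zs=ysc+\mi ys^2$ and $z's=ysc-\mi ys^2$, we get
\[
J_+[s]=S[sc]+S[s^2]=S[s(1-c)]+S[s^2]\le2\sum ws^4 .
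\]
Let $T=J_-s$ and $x=T/w$. Semistability of both equilibria gives
\[
0\le J(\theta)[s+x]+J(\theta')[s-x]=2J_+[s]+2J_+[x]-4x^\top T .
\]
Hence
\begin{equation}\label{eq:T}
\sum T^2/w\le J_+[s]\le2\sum ws^4 .
\end{equation}

Put $q=A|s|$. From \eqref{eq:mid} we have $\ell|s|\le q$ and $|\omega s|\le|k|+q$. Moreover,
\[
T_i=k_is_i-\sum_ja_{ij}\sin(m_i-m_j)\sin(\delta_i-\delta_j)s_j ,
\]
and $|\sin(\delta_i-\delta_j)|\le|s_i|+|s_j|$. Together these give
\begin{equation}\label{eq:pointwise}
bs^2\le|T|+3|s|q+A(s^2).
\end{equation}
Let $u=bs^2/\sqrt w$. Since $w|s|\le q+\lambda|s|$,
\[
\sum ws^4\le2\sum s^2q^2/w+2(\lambda/\eta)^2\|u\|^2 .
\]
Square \eqref{eq:pointwise}, divide by $w$, sum, and use \eqref{eq:T}. This yields
\begin{equation}\label{eq:u}
\|u\|^2\lesssim\sum\frac{s^2q^2}w+\sum\frac{(A(s^2))^2}w .
\end{equation}

We have $\eta\|s^2\|^2\le\sum bs^4\le2\|u\|^2$. Splitting $A=p\bone\bone^\top+W$ therefore bounds the second sum in \eqref{eq:u} by
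\[
4p\|s\|^4+2\lambda\|s^2\|^2=4p\|s\|^4+o(\|u\|^2).
\]
For the first sum, write $s^2=tu$ with $t=\sqrt w/b\le\sqrt{2/\eta}$. Separate the neighbors outside $X$ from those inside, and use \eqref{eq:facts}:
\[
At\le\frac{\sqrt{2d\,Aw}}{c_1d}+|X|\sqrt{2/\eta}\lesssim\sqrt b .
\]
By Cauchy--Schwarz, $q^2\le(At)(Au)\lesssim\sqrt b\,Au$. Also,
\[
\sum\frac1{bw}\le\frac2{c_1dp}+\frac{|X|}{\eta\lambda}\lesssim\frac1{dp}.
\]
Since $Au=p\|u\|_1\bone+Wu$, we obtain
\[
\sum\frac{s^2q^2}w\lesssim\sum\frac{u\,(Au)}{\sqrt{bw}}\lesssim\frac{\|u\|_1\|u\|}{\sqrt n}+\sqrt{\frac\lambda\eta}\,\|u\|^2 .
\]
So \eqref{eq:u} becomes
\[
\|u\|^2\lesssim n^{-1/2}\|u\|_1\|u\|+p\|s\|^4 .
\]
By \eqref{eq:facts}, the set $Y_\varepsilon=\{i:w_i\le\varepsilon d\}$ has at most $2\varepsilon n$ elements. Splitting $\|u\|_1$ along this set gives
\[
n^{-1/2}\|u\|_1\le\sqrt{2\varepsilon}\,\|u\|+4\sqrt{p/\varepsilon}\,\|s\|^2 .
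\]
Taking $\varepsilon$ to be a small constant, we conclude that $\|u\|^2\lesssim p\|s\|^4$. This proves \eqref{eq:deloc}.

\medskip
\textbf{Step 3: the difference is an unstable direction.}
Suppose that $\tau=\|s\|/\sqrt n>0$ along a subsequence. Then \eqref{eq:deloc} reads $\sum bs^4\lesssim dn\tau^4$. For any set $Z$ we have $p\sum_Z1/b\lesssim|Z|/n+o(1)$. H\"older's inequality thus gives
\begin{equation}\label{eq:ui}
\sum_Zs^2\lesssim n\tau^2\Big(\frac{|Z|}n+o(1)\Big)^{1/2},\qquad \sum_Zb|s|^3\lesssim dn\tau^3\Big(\frac{|Z|}n\Big)^{1/4}.
\end{equation}
In addition,
\begin{equation}\label{eq:err}
\lambda\|s\|\|s^2\|\lesssim\frac{\lambda}{\sqrt{d\eta}}\,dn\tau^3=o(dn\tau^3).
\end{equation}
Applying \eqref{eq:ui} to $Y_\varepsilon$ with a small constant $\varepsilon$ shows that $\|ws\|\gtrsim d\tau\sqrt n$. On the other hand, \eqref{eq:mf} gives $\|ws\|\le(d\rho+2\lambda\tau)\sqrt n$. Since also $n\rho=\sum s\sin m\le n\tau$, we have
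\[
\tau\lesssim\rho\le\tau .
\]

Because $Ss=0$ and $D=\ell-k$,
\[
J(\theta)[s]=-\sum ks^2+(ys)^*A(ys)-(zs)^*A(zs).
\]
As $\|zs-ys\|\le\sqrt2\|s^2\|$, the matrix $W$ contributes $o(dn\tau^3)$ to the difference of the last two terms, by \eqref{eq:err}. The rank-one part contributes $p(n^2\rho^2-|\sum zs|^2)$. Now
\[
\im\sum zs=n\rho+\sum\big(s^2\cos m-(1-c)s\sin m\big),
\]
so this contribution is at most $-2d\rho\sum(s^2\cos m-(1-c)s\sin m)$. Substitute $k=sP+cQ$, and use \eqref{eq:mf} and \eqref{eq:err} for $Q$. The result is
\begin{equation}\label{eq:cubic}
J(\theta)[s]\le-\sum F+o(dn\tau^3),
\end{equation}
where
\[
F=s^3P+d\rho(2+c)s^2\cos m-2d\rho(1-c)s\sin m .
\]

Let
\[
Z=X\cup\{i:|\zeta_i|>\sqrt{\lambda d}\}\cup\{i:|\zeta_i'|>\tau\sqrt{\lambda d}\}.
\]
Then $|Z|=o(n)$. Since $|F|\lesssim b|s|^3+d\tau s^2$, the bounds \eqref{eq:ui} give $\sum_Z|F|=o(dn\tau^3)$. Outside $Z$, we use \eqref{eq:mf} together with $\ell,c\ge0$ and $\rho\gtrsim\tau$:
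\[
P=d(\bar r\sin m+o(1)),\qquad\cos m\ge-o(1),\qquad s\sin m\ge|s|(|\sin m|-o(1)).
\]
As $\bar r-2\rho=(3r-r')/2\ge1/2$, it follows that
\[
F\ge\tfrac12d\,|s\sin m|^3-o\big(b|s|^3+d\tau s^2\big)\qquad\text{outside }Z.
\]
The error terms sum to $o(dn\tau^3)$. Finally,
\[
\sum_{Z^c}|s\sin m|\ge n\rho-\sqrt{|Z|}\,\|s\|=(1-o(1))n\rho .
\]
By H\"older's inequality and \eqref{eq:cubic}, $J(\theta)[s]\le-(\frac12-o(1))dn\rho^3<0$. This contradicts semistability.
\end{proof}

\subsection{Lower bounds on the local fields}

\begin{lemma}\label{lem:critical}
Suppose $\sqrt n\,p^2\to\gamma\in(\gamma_*,\infty)$. There is a constant $c_1>0$ such that, whp, every semistable equilibrium on $\ER$, for every $\omega$, satisfies $\min_v|h_v|\ge c_1dp$.
\end{lemma}

\begin{proof}
Here $dp\sim\gamma\sqrt n$. For a vertex $v$ and signs $\sigma\in\{\pm1\}^{N(v)}$, extended by zero, put
\[
g=W\sigma/\sqrt{dp}.
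\]
Condition on $N(v)$, of size $(1+o(1))d$. The entries $g_k$ with $k\notin N(v)\cup\{v\}$ are i.i.d. By the Berry--Esseen theorem, their distribution function is uniformly within $o(1)$ of that of $G$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function deviates from its mean by more than $p^{1/4}$ with probability at most $2e^{-n\sqrt p}$. This allows a union bound over the at most $n2^{2d}$ pairs $(v,\sigma)$. Hence, whp, \eqref{eq:typical} holds and the empirical law of $g$ is within $o(1)$ of the Gaussian law for all $(v,\sigma)$. We restrict to such graphs.

If the lemma fails, then along a subsequence there are semistable equilibria and vertices $v$ with $|h_v|=o(dp)$. Write $N=N(v)$. By \eqref{eq:nbr}, both $\sum_N|\xi_j|$ and $\sum_ND_j$ are $O(d\sqrt n)$. Since $dr|\cos\theta_j|\le D_j+|\xi_j|$, we get
\[
\sum_N|\cos\theta_j|=O(\sqrt n)=o(d).
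\]
Choose $\sigma_j$ to be the sign of $\sin\theta_j$, with $\sigma_j=1$ if $\sin\theta_j=0$. Then $\sum_N|z_j-\mi\sigma_j|^2=o(d)$. Since $\im\xi=W\sin\theta$, identity \eqref{eq:nbr} becomes
\[
\sum_N(D_j+\lambda)=\sigma^\top W\sin\theta+o(d\sqrt n)=d\sqrt n\Big(\frac1n\sum g\sin\theta+o(1)\Big).
\]
By Cauchy--Schwarz,
\[
(1-o(1))d^2=\Big(\sum_N|\sin\theta_j|\Big)^2\le\sum_N(D_j+\lambda)\sum_N\frac{\sin^2\theta_j}{D_j+\lambda}.
\]
Multiply by $p/(d\sqrt n)$ and apply the first inequality of \eqref{eq:basic}:
\begin{equation}\label{eq:var}
\gamma-o(1)\le\Big(\frac1n\sum g\sin\theta+o(1)\Big)\Big(1-p\sum_{k\notin N}\frac{\sin^2\theta_k}{D_k+\lambda}\Big).
\end{equation}
The second factor lies in $[0,1]$.

Pass to a subsequence along which the empirical law of $(g_k,\theta_k)$ converges to the law of a pair $(G,\Theta)$. Then $r\to\EE\cos\Theta>0$. Since $\|g\|^2=O(n)$, the first factor in \eqref{eq:var} tends to $\EE[G\sin\Theta]$. For all but $o(n)$ vertices, $0\le D_k/d=r\cos\theta_k+o(1)$, so $\cos\Theta\ge0$ almost surely. For these vertices, bound $D_k+\lambda$ above by $d(r|\cos\theta_k|+\varepsilon)$. Pass to the limit, and then let $\varepsilon\downarrow0$. We find that $|\Theta|<\pi/2$ almost surely and
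\[
\gamma\le\EE[G\sin\Theta]\Big(1-\frac{\EE[\sin^2\Theta/\cos\Theta]}{\EE\cos\Theta}\Big),
\]
with both factors positive.

It remains to bound the right side by $\gamma_*$. Multiplying $(G,\Theta)$ by an independent uniform sign changes nothing, so we may assume that $\varphi(G)=\EE[\sin\Theta\mid G]$ is odd in $G$. Replacing $\sin\Theta$ by $\varphi(G)$ preserves the first factor. It does not decrease the second, because $x^2/\sqrt{1-x^2}$ is convex and $\sqrt{1-x^2}$ is concave. Replacing $\varphi$ by $t\varphi$, with $0<t<1$, multiplies the first factor by $t$ and again does not decrease the second. Finally, approximate $t\varphi$ in Gaussian $L^1$ by odd continuous functions bounded by $t$. This gives $t\gamma\le\gamma_*$ for every $t<1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:propagate}
Assume \eqref{eq:typical}. Let $L,\kappa,\varepsilon$ be allowed to depend on $n$, and suppose that
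\[
\limsup\Psi_L(\kappa)<\frac\pi2,\quad L\varepsilon\to0,\quad\varepsilon^3d\to\infty,\quad\varepsilon\gg\sqrt{\frac{\log n}d},\quad n\Big(\frac{4C^2}{\varepsilon^2d}\Big)^L=o(d).
\]
Then all semistable equilibria with $\|\omega\|_\infty\le\kappa d$ satisfy $\min_i\re h_i\gtrsim d$.
\end{lemma}

\begin{proof}
Let $S_1=\{i:|\xi_i|>\varepsilon d\}$, and let $S_{t+1}$ be the set of vertices with more than $\varepsilon d$ neighbors in $S_t$. If $|S_t|\le\varepsilon n/2$, then $W\bone_{S_t}>\varepsilon d/2$ on $S_{t+1}$. By induction,
\[
|S_t|\le n\big(4C^2/(\varepsilon^2d)\big)^t\le\varepsilon n/2 .
\]
In particular $|S_L|=o(d)$.

For $i\notin S_1$, equation \eqref{eq:field} gives $r|\sin\theta_i|\le\kappa+\varepsilon$ and $r\cos\theta_i\ge-\varepsilon$. Since $\limsup\kappa<1/\sqrt2\le\liminf r$, the first inequality keeps $|\cos\theta_i|$ away from zero. The second then forces $\cos\theta_i>0$. Averaging over $i$ gives $r\ge\sqrt{1-\kappa^2/r^2}-o(1)$, so $r^2(1-r^2)\le\kappa^2+o(1)$. As $r^2\ge1/2-o(1)$, this implies $r\ge R(\kappa)-o(1)$. Thus $|\theta_i|\le\psi_1$ outside $S_1$, where $\psi_1=\Psi_1(\kappa)+o(1)$.

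Put $\psi_{t+1}=\psi_t+\arcsin(\kappa+4\varepsilon)$, so that $\psi_L=\Psi_L(\kappa)+o(1)<\pi/2$. We claim that $|\theta_i|\le\psi_t$ outside $S_t$ for every $t\le L$. Assume this for some $t<L$, and let $i\notin S_{t+1}$. Then $h_i/d$ is within $3\varepsilon$ of the convex hull of $\{e^{\mi\alpha}:|\alpha|\le\psi_t\}$. For such $\alpha$ we have $\sin(\psi_{t+1}-\alpha)\ge\kappa+4\varepsilon$. Hence the function
\[
\phi(x)=\im(e^{\mi x}\bar h_i)
\]
satisfies $\phi(-\psi_{t+1})<\omega_i<\phi(\psi_{t+1})$. So the conditions $\phi(x)=\omega_i$ and $\phi'(x)\ge0$ have a solution with $|x|<\psi_{t+1}$. For a nonzero sinusoid this solution is unique modulo $2\pi$. By \eqref{eq:field} and $D_i\ge0$, it equals $\theta_i$, which proves the claim.

Finally, $\re h_i\ge(\deg i-|S_L|)\cos\psi_L-|S_L|\gtrsim d$ for every $i$.
\end{proof}

\subsection{Existence of two stable equilibria}

\begin{lemma}\label{lem:bistable}
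Consider a sequence of graphs with degrees at most $2d$, where $d\to\infty$, and a vertex $v$ with $N=N(v)\neq\emptyset$. Let $m=(m_i)_{i\ne v}$ satisfy $|m_i|\le\pi/2$ and $\sum\cos m>0$. For $i\ne v$ put
\[
D_i=\sum_{j\ne v}a_{ij}\cos(m_i-m_j),\qquad\omega_i=\sum_{j\ne v}a_{ij}\sin(m_i-m_j),
\]
and set $\omega_v=0$ and $D_*=\min_{i\neq v} D_i$. Assume that $D_*>0$ and
\begin{enumerate}[(a)]
\item $m_j=\sigma_j\pi/2$ on $N$, where $\sigma_j=\pm1$ and $\sum_N\sigma_j=0$;
\item $D_*\gg\lambda+d^{3/5}$ and $\max_{i\ne v}\sum_{j\ne v}a_{ij}/D_j=O(1)$;
\item $\limsup p\sum_{i\ne v}\sin^2m_i/D_i<1$.
\end{enumerate}
Then, far enough along the sequence, every neighborhood of $\omega$ in $\bone^\perp$ contains a nonempty open set of frequency vectors with at least two stable equilibria.
\end{lemma}

\begin{proof}
Equilibria are the critical points of the energy
\[
E(\theta)=-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)-\omega^\top\theta ,
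\]
whose Hessian is $J(\theta)$. Parametrize $\mathbb R^n/\mathbb R\bone$ by $\theta_i=m_i+x_i$ for $i\ne v$ and $\theta_v=\alpha$, subject to $\sum x\cos m=0$. This constraint implies $\min x\le0\le\max x$. Write $\osc x=\max x-\min x$ and $\|x\|_D^2=\sum Dx^2$. By (b) we can choose $\varrho$ with
\[
\sqrt{d/D_*^3}\ll\varrho\ll D_*/d .
\]
Let $\mathcal K_0$ and $\mathcal K_\pi$ be the compact sets defined by $\osc x\le\varrho$ together with $|\alpha|\le\pi/2$ and $|\alpha-\pi|\le\pi/2$, respectively.

The configuration $m$ is an equilibrium of the graph with $v$ deleted. Let $J_0$ be its Hessian on that graph. After subtracting a constant from $E$, Taylor's formula and (a) give, on both sets,
\[
E=\tfrac12J_0[x]+O(d\varrho\|x\|^2)+\cos\alpha\sum_N\sigma_j\sin x_j+\sin\alpha\sum_N\sigma_j(1-\cos x_j).
\]
By \eqref{eq:form} and Cauchy--Schwarz,
\[
J_0[x]\ge\Big(1-p\sum_{i\ne v}\frac{\sin^2m_i}{D_i}-\frac\lambda{D_*}\Big)\|x\|_D^2 .
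\]
The second and fourth terms of $E$ are $o(\|x\|_D^2)$. So, for a constant $c_2>0$,
\begin{equation}\label{eq:coercive}
E\ge c_2\|x\|_D^2-|\cos\alpha|\sqrt{2d/D_*}\,\|x\|_D .
\end{equation}
The energy takes negative values on both sets: take $\alpha\in\{0,\pi\}$ and $x=-t\sigma\cos\alpha$ with $t>0$ small. By \eqref{eq:coercive}, every minimizer on either set has $\cos\alpha\ne0$ and $\|x\|_D\lesssim\sqrt{d/D_*}$.

Suppose that a minimizer has $\osc x=\varrho$. Then a largest or a smallest coordinate $x_i$ has $|x_i|\ge\varrho/2$. By (b) and Cauchy--Schwarz, $\sum_{j\ne v}a_{ij}|x_j|\lesssim\|x\|_D$. Therefore
\[
\frac{\partial E}{\partial\theta_i}=D_ix_i+O\big(\sqrt{d/D_*}+d\varrho^2+1\big)=D_ix_i+o(D_*\varrho),
\]
which has the sign of $x_i$. Moving $\theta_i$ slightly toward $m_i$ lowers $E$ and does not increase $\osc x$. After the small rotation that restores the constraint, $\alpha$ is still inside its interval. This contradicts minimality.

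Thus, on each of $\mathcal K_0$ and $\mathcal K_\pi$, the minimum of $E$ is strictly smaller than its minimum on the boundary. This persists under small changes of $\omega$ and gives two local minima. They are distinct on the torus modulo rotation, because $\varrho=o(1)$ and their values of $\cos\alpha$ have opposite signs. The map $\theta\mapsto(\sum_ja_{ij}\sin(\theta_i-\theta_j))_i$ has derivative $J(\theta)$. By Sard's theorem and compactness, its regular values are open and dense in $\bone^\perp$. At a regular value, every local minimum is stable.
\end{proof}

Condition (a) requires a vertex of even degree. In each of the next two lemmas we fix $v$ and condition on $N(v)$, assumed to have even size $d+O(\sqrt{d\log n})$. We fix balanced signs $\sigma$ on $N(v)$ and show that the construction succeeds with conditional probability $1-o(1)$. This suffices: for every fixed $k$, one of the first $k$ vertices has even degree with probability $1-2^{-k}-o(1)$.

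\begin{lemma}\label{lem:dense}
If $d\gtrsim\sqrt n$ and $\sqrt n\,p^2\to\gamma<\gamma_*$, then $\ER$ is multistable whp. If $n^{1/2}\ll d\ll n^{3/4}$, then moreover $\kappa_c\le1/\sqrt2+o(1)$ whp.
\end{lemma}

\begin{proof}
Let $B$ be the complement of $N\cup\{v\}$. For $k\in B$, put
\[
g_k=(dp)^{-1/2}\sum_{j\in N}\sigma_ja_{jk}.
\]
These variables are i.i.d.\ and symmetric, with variance $1+o(1)$. By passing to subsequences, we may assume that one of two cases holds.
\begin{itemize}
\item $dp\to\infty$. Then $g_k$ converges in law to $Y=G$. Choose $f\in\mathcal F$ with $\Gamma(f)>\gamma$.
\item $dp$ has a finite positive limit. Then $\gamma=0$, and $g_k$ converges in law to a scaled difference $Y$ of two independent Poisson variables. Choose $f=\frac14\arctan$.
\end{itemize}
In both cases the numbers $a=\EE[Y\sin f(Y)]$ and $r=\EE\cos f(Y)$ are positive, and
\begin{equation}\label{eq:margin}
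\frac\gamma a+\frac{\EE[\sin^2f(Y)/\cos f(Y)]}r<1 .
\end{equation}
Set $m_k=f(g_k)$ on $B$ and $m_j=\sigma_j\pi/2$ on $N$.

Whp, every vertex other than $v$ has $O(dp+\log n)$ neighbors in $N$. This quantity is both $o(d)$ and $O(\sqrt n)$. The edges inside $B$ are independent of $m$. The law of large numbers and Bernstein's inequality therefore give, uniformly for $k\in B$,
\[
D_k=d(r\cos m_k+o(1)),\qquad|\omega_k|\le d(r+o(1)).
\]
For $j\in N$,
\[
D_j=\sum_{k\in B}\sigma_ja_{jk}\sin f(g_k)+\sum_{j'\in N}\sigma_j\sigma_{j'}a_{jj'} .
\]
The summands are independent and bounded by one, with total variance at most $d$. The second sum has mean $-p$. Since $f$ is odd and $\sigma$ is balanced, the mean of the first sum does not depend on $j$. Averaging over $j$ shows that it equals
\[
\frac{|B|}{|N|}\sqrt{dp}\;\EE[g_k\sin f(g_k)]=(a+o(1))\sqrt n .
\]
Whp all deviations from the mean are $O(\sqrt{d\log n})=o(\sqrt n)$. Hence $D_j=(a+o(1))\sqrt n$ on $N$.

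It follows that $D_*\gtrsim\sqrt n$, while $\lambda+d^{3/5}\lesssim n^{9/20}$. Together with the bound on the number of neighbors in $N$, this gives condition (b) of Lemma~\ref{lem:bistable}. The expression in condition (c) converges to the left side of \eqref{eq:margin}. So the graph is multistable.

Now let $n^{1/2}\ll d\ll n^{3/4}$, so that $dp\to\infty$ and $\gamma=0$. For $j\in N$ we have $|\omega_j|=\sum_{k\in B}a_{jk}\cos f(g_k)$. Conditioning on $a_{jk}=1$ shifts $g_k$ by $o(1)$, so Bernstein's inequality gives $|\omega_j|=d(r+o(1))$. Thus $\kappa_c\le r+o(1)$. For any $0<\beta<\pi/4$, a function $f$ approximating $\beta\sign(\cdot)$ has $\Gamma(f)>0$ and $r$ close to $\cos\beta$. Let $\beta\uparrow\pi/4$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $L\ge2$ be allowed to depend on $n$, and suppose that
\[
\varepsilon:=\sqrt{\log n/d}+(2d)^L/n\to0 .
\]
Then $\ER$ is multistable whp. Moreover, whp $\kappa_c\le\kappa_L+O(\varepsilon)$ if $L\ge3$, and $\kappa_c\le\kappa_2+o(1)$ if $L=2$.
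\end{lemma}

\begin{proof}
Explore the graph from $v$ by breadth-first search, to obtain the sets $V_1,\dots,V_L$ of vertices at distances $1,\dots,L$. Stop if some vertex has more than $2d$ children, an event of probability $o(1)$. Each vertex beyond $V_1$ inherits the sign $\sigma$ of its parent. The set $B$ of remaining vertices has size at least $(1-2\varepsilon)n$. Assign signs to $B$ as evenly as possible, before revealing the edges inside $V_L\cup B$.

By Chernoff's inequality, the following hold whp.
\begin{itemize}
\item Every vertex of $V_t$ with $t<L$ has $(1+O(\varepsilon))d$ children.
\item Every vertex of $V_L\cup B$ has $(\frac12+O(\varepsilon))d$ neighbors of each sign in $B$.
\end{itemize}
By \eqref{eq:typical}, each of these vertices has only $O(\varepsilon d)$ other neighbors.

Let $\beta_t=\pi/2-(t-1)\arcsin\kappa_L$ for $1\le t\le L$, so that $\sin\beta_L=\kappa_L/R(\kappa_L)$. Take $\beta_0\in[0,\pi/4)$, bounded away from $\pi/4$, and put $r=\cos\beta_0$. Set $m_i=\sigma_i\beta_t$ on $V_t$ and $m_i=\sigma_i\beta_0$ on $B$. Up to errors $O(\varepsilon)$,
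\[
\Big(\frac{D_i}d,\frac{|\omega_i|}d\Big)=
\begin{cases}
(\sqrt{1-\kappa_L^2},\ \kappa_L), & i\in V_t,\ t<L,\\
(r\cos\beta_L,\ r\sin\beta_L), & i\in V_L,\\
(r\cos\beta_0,\ r\sin\beta_0), & i\in B.
\end{cases}
\]
Since $\sin\beta_L\le\sqrt{2/3}$, we have $D_*\gtrsim d$. Also $p\sum\sin^2m/D=\tan^2\beta_0+o(1)$. Hence Lemma~\ref{lem:bistable} applies.

For $L\ge3$ we have $\kappa_L\le\kappa_3<1/2$, so we may take $\cos\beta_0=R(\kappa_L)$. All three values of $|\omega_i|/d$ then equal $\kappa_L$. For $L=2$, let $\beta_0\uparrow\pi/4$. The three values tend to $\kappa_2$, $\kappa_2$ and $1/2$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
If no such $c_0$ exists, there is a sequence of graphs with degrees in $[d/2,2d]$ and $\lambda=o(dp^{3/2})$, each having two distinct semistable equilibria for the same $\omega$. For either equilibrium, \eqref{eq:basic} and Cauchy--Schwarz give
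\[
\sum_{j\in N(v)}(D_j+\lambda)\ge\frac{p(\deg v)^2}2\ge\frac{d^2p}8 .
\]
By \eqref{eq:nbr},
\[
dr\re h_v\ge\frac{d^2p}8-2d\lambda-\lambda\sqrt{2dn}=\Big(\frac18-o(1)\Big)d^2p .
\]
So eventually $|h_v|\ge dp/9$ for all $v$. This contradicts Proposition~\ref{prop:unique}(II).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By passing to subsequences, we may assume that $\sqrt n\,p^2\to\gamma\in[0,\infty]$.

(a) By \eqref{eq:typical}, $\lambda/(dp^{3/2})=C/(\sqrt n\,p^2)$. If $\gamma=\infty$, Theorem~\ref{thm:spectral} applies. If $\gamma_*<\gamma<\infty$, then $p\to0$, so $\lambda=O(dp^{3/2})=o(dp)$. The claim follows from Lemma~\ref{lem:critical} and Proposition~\ref{prop:unique}(II).

(b) Along a further subsequence, either $d\gtrsim\sqrt n$ or $d\ll\sqrt n$. Apply Lemma~\ref{lem:dense} in the first case, and Lemma~\ref{lem:sparse} with $L=2$ in the second.
\end{proof}

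\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
The upper bounds in (a) and (b) are Lemmas~\ref{lem:dense} and~\ref{lem:sparse}. For the lower bounds, fix $\kappa<\kappa_L$, with $L=1$ in (a). Since $d^{L+1}\gg n$, the hypotheses of Lemma~\ref{lem:propagate} hold if $\varepsilon\to0$ slowly enough. By Proposition~\ref{prop:unique}(I), whp no $\omega$ with $\|\omega\|_\infty\le\kappa d$ has two semistable equilibria. Hence $\kappa_c\ge\kappa$.

In (c), Lemma~\ref{lem:sparse} applies for every fixed $L$, so $\kappa_c\to0$. Suppose also that $\log d\gg\log\log n$. Take $L=\lfloor\log n/\log(2d)\rfloor-1$ in Lemma~\ref{lem:sparse}. Then $L\sim\log n/\log d$ and the error term is $o(1/L)$, which gives the upper bound. For the lower bound, fix $0<t<1$ and apply Lemma~\ref{lem:propagate} with
\[
\varepsilon=\frac1{\log n},\qquad L=\Big\lceil\frac{\log n}{\log(\varepsilon^2d/(4C^2))}\Big\rceil\sim\frac{\log n}{\log d},\qquad\kappa=\frac{t\pi}{2L}.
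\]
Here $\Psi_L(\kappa)\to t\pi/2$. Proposition~\ref{prop:unique}(I) gives $\kappa_c\ge\kappa$ whp. Letting $t\uparrow1$ completes the proof.
\end{proof}

\end{document}
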